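# Hölder selections for quasiequilibrium problems with contractive constraints: superreflexivity and the loss of exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how stable the solution of a quasiequilibrium problem can be, over all choices of the bifunction. The constraint sets are closed and convex. In the Hausdorff distance they are Lipschitz in a parameter from an arbitrary metric space, and Lipschitz with constant $l<1$ in the state. A Banach space is shown to be superreflexive if and only if all such constraints with uniformly bounded diameters admit a uniformly continuous feasible map, and then a Hölder one exists. In infinite-dimensional Hilbert space, for constraints in the unit ball, the best exponent that can be guaranteed lies between $1/2-7l^2$ and $1/2-cl^2$, with $c>0$ absolute. Applications are given to approximate solutions of monotone problems, uniform normal structure and linear Markov cotype.

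**Keywords** Quasiequilibrium problems · Hölder continuity · Selections · Multivalued contractions · Superreflexivity · Borsuk–Ulam theorem

## 1 Introduction

A quasiequilibrium problem is an equilibrium problem in the sense of Blum and Oettli (1994) whose constraint set depends on the unknown. Its sensitivity analysis is modelled on Yen (1995): in a Hilbert space, the solution of a strongly monotone variational inequality is Hölder continuous with exponent $1/2$ when the constraint set moves in a Lipschitz way. Ait Mansour and Riahi (2005) and Anh and Khanh (2007) extended this to equilibrium problems. Anh and Khanh (2008) treated state-dependent constraints in metric spaces, with an application in reflexive Banach spaces. For later extensions see Hu (2011) and Peng (2012).

In Anh and Khanh (2008) the exponent does not depend on the strength of the state dependence, and the geometry of the space does not enter. However, for a strongly monotone quasivariational inequality, their condition $\alpha_1\delta_2=\beta$ requires a constraint map that is Hölder with exponent 2 in the state, and hence constant along segments. The results of Nesterov and Scrimali (2011) and Wachsmuth (2020) allow real state dependence, but need Lipschitz dependence of projections or translates of a fixed set.

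Two questions remain for constraints that are merely Lipschitz in the Hausdorff distance. In which spaces is Hölder stability possible at all? Does state dependence lower the exponent? We answer the first question for estimates that are uniform in the parameter: the spaces are exactly the superreflexive ones (Theorem 2.1). We answer the second in Hilbert space: a state Lipschitz constant $l$ lowers the best exponent by an amount of exact order $l^2$, even locally (Theorem 2.2). The negative statements hold for every bifunction. The positive ones give exact solutions for a suitable bifunction, and approximate solutions for a prescribed monotone Lipschitz one.

The closest earlier results concern selections. For state-independent constraints of bounded diameter, uniformly continuous selections exist in uniformly convex spaces and, by a theorem of Skaletskii, in spaces with uniform normal structure. Lipschitz selections need not exist in infinite dimensions. See Lindenstrauss (1964), Przesławski and Yost (1989), and Benyamini and Lindenstrauss (2000, Chap. 1). For state-dependent constraints, the fixed point sets are nonempty (Nadler 1969), vary in a Lipschitz way (Lim 1985) and have continuous selections (Rybiński 1990), but they are not convex. To our knowledge, the necessity of superreflexivity, the Hölder estimates for $l>0$ and the loss of exponent are new.

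The remainder of this section contains the setting and three lemmas. Section 2 proves the two theorems, and Sect. 3 gives applications.

Let $X$ be a real Banach space and $(\Lambda,d)$ a metric space. We write $\mathcal C(X)$ for the nonempty closed bounded convex subsets of $X$, $H$ for the Hausdorff distance and $d(x,A)$ for the distance from a point to a set. A *constraint map* is a map $K:X\times\Lambda\to\mathcal C(X)$. For $0\le l<1$ we consider the assumption

$$H(K(x,\lambda),K(y,\mu))\le l\|x-y\|+d(\lambda,\mu)\quad\text{for all }x,y,\lambda,\mu. \tag{A$_l$}$$

Hölder dependence on $\lambda$ with exponent $\alpha\le1$ is covered by replacing $d$ with a multiple of $d^\alpha$. For $F:X\times X\times\Lambda\to\mathbb R$ the problem is

(QEP) Find $\bar x\in K(\bar x,\lambda)$ such that $F(\bar x,y,\lambda)\ge0$ for all $y\in K(\bar x,\lambda)$.

**Definition 1.1** A map $x:\Lambda\to X$ is *feasible* if $x(\lambda)\in K(x(\lambda),\lambda)$ for all $\lambda$.

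Any choice of solutions of (QEP), or of its vector and multivalued variants, is feasible. There is a converse.

**Proposition 1.1** *Under* (A$_l$)*, every feasible map $x(\cdot)$ gives the unique solution of* (QEP) *for $F(u,y,\lambda)=\|y-x(\lambda)\|-\|u-x(\lambda)\|$.*

*Proof* Clearly $x(\lambda)$ is a solution. Any solution $\bar x$ satisfies $\|\bar x-x(\lambda)\|\le d(x(\lambda),K(\bar x,\lambda))\le l\|\bar x-x(\lambda)\|$. □

Thus the best stability that a problem with constraints $K$ can have is that of the best feasible map.

We often use the following error bound (cf. Robinson 1975). If $f$ is convex, $f(y_0)\le-s\le0$ and $f(y)\le\eta$ with $\eta>0$, then moving from $y$ towards $y_0$ gives

$$d(y,\{f\le0\})\le\frac{\eta}{\eta+s}\|y-y_0\|. \tag{1}$$

A normed space is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to 1. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. By Pisier (1975), this holds if and only if there are $q\ge2$, $c>0$ and an equivalent norm with

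$$\left|\tfrac{x+y}2\right|^q+c|x-y|^q\le\tfrac12(|x|^q+|y|^q). \tag{2}$$

The first lemma is the classical stability of Chebyshev centres.

**Lemma 1.1** *If* (2) *holds, there are $c_X\ge2$ and points $s(A)\in A$, $A\in\mathcal C(X)$, such that*

$$\|s(A)-s(B)\|\le\varepsilon D+c_X\varepsilon^{1-q}H(A,B)$$

*whenever $0<\varepsilon\le1$ and $A,B$ have diameter at most $D$.*

*Proof* If $H(A,B)\ge D$, the left side is at most $2H(A,B)$. Suppose $H(A,B)<D$, and let $\delta$ be the Hausdorff distance for $|\cdot|$.

The function $f_A(x)=\sup_{a\in A}|x-a|^q$ inherits the midpoint inequality (2). So it has a unique minimizer $s(A)$ on $A$, with value $r_A^q$ say, and $2c|y-s(A)|^q\le f_A(y)-r_A^q$ for $y\in A$. We have $r_B\le r_A+2\delta$. Choose $y\in A$ with $|y-s(B)|\le\delta$. Then $f_A(y)\le(r_A+4\delta)^q$. Hence $\|s(A)-s(B)\|^q\le c_XD^{q-1}H(A,B)$ for a suitable $c_X$, and Young's inequality finishes the proof. □

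**Lemma 1.2** *If $X$ is not superreflexive, the finitely supported signed measures on $\mathbb R$ carry a norm, finitely representable in $X$, such that*

(a) *$\|\delta_t\|=1$, and the norm is unchanged by strictly increasing maps of the support;*

(b) *the norm does not increase when two neighbouring atoms are merged;*

(c) *$\varphi(N):=\|\sum_{i=1}^N(\delta_{2i-1}-\delta_{2i})\|\to\infty$.*

*Proof* Brunel and Sucheston (1975, 1976) proved that a space with a normalized spreading, subadditive basis $(e_i)$ is finitely representable in $X$. This says that $\|\sum a_i\delta_{t_i}\|:=\|\sum a_ie_i\|$, for $t_1<t_2<\cdots$, satisfies (a) and (b).

By (b), $\varphi$ is nondecreasing. If it is bounded, then

$$\varphi(1)\max|a_i|\le\Big\|\sum a_i(\delta_{2i-1}-\delta_{2i})\Big\|\le2\sup\varphi\cdot\max|a_i|.$$

The distortion theorem of James (1964) then shows that $c_0$, and hence $\ell_1$, is finitely representable in $X$. In that case we use the total variation norm instead. □

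The last lemma combines Brouwer's theorem with the Borsuk–Ulam theorem for products of spheres. The Euler class argument is standard (cf. Fadell and Husseini 1988). Let $G=\{-1,1\}^n$ act on $\Omega=(S^N)^n$ by changing the signs of the factors.

**Lemma 1.3** *Let $B$ be a closed ball centred at $0$ in a Euclidean space $V$, and let $N\ge2^n\dim V$. For every continuous $v:\Omega\times B\to\operatorname{int}B$ there is $(\omega,z)$ with $v(\tau\omega,z)=z$ for all $\tau\in G$.*

*Proof* For a character $\chi$ of $G$ put $v_\chi(\omega,z)=2^{-n}\sum_\tau\chi(\tau)v(\tau\omega,z)$. By Fourier inversion, we need a common zero of $z-v_1$ and all $v_\chi$ with $\chi\ne1$.

Let $Q=\Omega/G$, so that $H^*(Q;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_n]/(t_i^{N+1})$. For $\chi\neq1$, the map $v_\chi$ is a section over $Q\times B$ of $\dim V$ copies of a line bundle whose first Stiefel–Whitney class is a nonzero linear form $t_\chi$. The map $z-v_1$ sends $(Q\times B,Q\times\partial B)$ to $(V,V\setminus\{0\})$ and is homotopic to $z$ as a map of pairs.

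The relative mod 2 Euler class of the combined section is therefore the cross product of $\prod_{\chi\ne1}t_\chi^{\dim V}$ with the generator of $H^{\dim V}(B,\partial B;\mathbb F_2)$. The polynomial is nonzero and has degree at most $N$. So the class is nonzero and the section vanishes somewhere. □

## 2 The main results

**Theorem 2.1** (i) *Let $X$ be superreflexive, with $q$ as in* (2)*, and let $0\le l<1$. There are $k,\theta>0$, depending only on $X$, $q$ and $l$, such that every constraint map satisfying* (A$_l$)*, with values of diameter at most $D$, has a feasible map with*

$$\|x(\lambda)-x(\mu)\|\le k\big(D^{1-\theta}d^\theta(\lambda,\mu)+d(\lambda,\mu)\big)\quad\text{for all }\lambda,\mu. \tag{3}$$

*One can take $\theta=1/q$ for $l=0$, and $\theta\to1/q$ as $l\to0$.*

(ii) *Suppose $X$ is not superreflexive. There are a countable metric space $\Lambda$ and a constraint map satisfying* (A$_0$)*, whose values are polytopes of diameter at most 1, with the following property. For every feasible map there are $\lambda_n,\mu_n\in\Lambda$ with*

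$$d(\lambda_n,\mu_n)\to0,\qquad\|x(\lambda_n)-x(\mu_n)\|\to1.$$

So either Hölder selections always exist, or jumps across almost the whole diameter are unavoidable.

*Proof* Steps 1 and 2 prove (i), and Steps 3–5 prove (ii). In (i) we may assume $D>0$. The case $l=0$ follows from Lemma 1.1 by optimizing $\varepsilon$, so let $l>0$. Put

$$\kappa=\frac{1-l}6,\qquad\rho=l(1+3\kappa)<1,\qquad M=3^{q+1}c_X\kappa^{-q}\rho^{1-q}.$$

Say that $x:\Lambda\to X$ is *of class* $(r,L)$ if, for all $\lambda,\mu$,

$$d(x(\lambda),K(x(\lambda),\lambda))\le r,\qquad\|x(\lambda)-x(\mu)\|\le\kappa r+Ld(\lambda,\mu).$$

*Step 1* We show that if $x$ is of class $(r,L)$ with $L\ge1/l$, then there is $x'$ of class $(\rho r,ML)$ with $\|x'(\lambda)-x(\lambda)\|\le3r/2$.

Define the convex functions

$$f_\mu(y)=d(y,K(x(\mu),\mu))+l\|y-x(\mu)\|,\qquad h_\lambda(y)=\sup_\mu\big[f_\mu(y)-3lLd(\lambda,\mu)\big].$$

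By (A$_l$), we have $d(y,K(y,\lambda))\le f_\lambda(y)$ and $|f_\lambda-f_\mu|\le2l\kappa r+3lLd(\lambda,\mu)$. Hence

$$f_\lambda\le h_\lambda\le f_\lambda+2l\kappa r,\qquad|h_\lambda-h_\mu|\le3lLd(\lambda,\mu).$$

The closed convex set $B(\lambda)=\{h_\lambda\le\rho r\}$ lies within $\rho r/l\le3r/2$ of $x(\lambda)$. Its points satisfy $d(y,K(y,\lambda))\le\rho r$. A point $y_\lambda$ of $K(x(\lambda),\lambda)$ nearest to $x(\lambda)$ has $h_\lambda(y_\lambda)\le\rho r-l\kappa r$.

Let $\mu\neq\lambda$, $y\in B(\mu)$ and $\eta=3lLd(\lambda,\mu)$. Then $h_\lambda(y)\le\rho r+\eta$, so $\|y-y_\lambda\|\le5r/2+\eta/l$. By (1), $d(y,B(\lambda))\le3\eta/(l\kappa)$. Thus

$$H(B(\lambda),B(\mu))\le9Ld(\lambda,\mu)/\kappa.$$

Take $x'(\lambda)=s(B(\lambda))$ and apply Lemma 1.1 with diameter $3r$ and $\varepsilon=\kappa\rho/3$.

*Step 2* We iterate. Nadler's theorem gives a feasible map $x_0$, and

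$$(1-l)\|x_0(\lambda)-x_0(\mu)\|\le D+d(\lambda,\mu).$$

So $x_0$ is of class $(r_0,L_0)$ with $r_0=D/(\kappa(1-l))$ and $L_0=1/(l(1-l))$. Step 1 gives maps of class $(\rho^nr_0,M^nL_0)$. They converge uniformly to a feasible map $x$, and

$$\|x(\lambda)-x(\mu)\|\le k'\big(D\rho^n+M^nd(\lambda,\mu)\big)\quad\text{for all }n\ge0,$$

where $k'$ depends only on $l$. If $d(\lambda,\mu)\ge D$, take $n=0$. Otherwise take the largest $n$ with $(M/\rho)^n\le D/d(\lambda,\mu)$. This yields (3) with

$$\theta=\frac{\log(1/\rho)}{q\log(1/\rho)+\log(3^{q+1}c_X\kappa^{-q})},$$

which tends to $1/q$ as $l\to0$.

*Step 3* We turn to (ii) and first lift measures from the circle to the line. Use the norm of Lemma 1.2. Fix $n\ge5$, and choose $N$ with $\varphi:=\varphi(N)\ge4n$. Let $\mathbb T=\mathbb R/\mathbb Z$, $I_1=[0,\frac12)$ and $I_2=[\frac12,1)$.

For a finitely supported measure $p$ on $\mathbb T$ and $a\in[0,1)$, let $J_ap$ be its periodic lift restricted to $[a,a+N)$. For probability measures $p,p'$ we have

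$$\|J_ap-J_0p\|\le2,\qquad|p(I_1)-p'(I_1)|\,\varphi\le\|J_0p-J_0p'\|\le\varphi. \tag{4}$$

Indeed, $J_ap-J_0p$ has total variation at most 2. The lower bound follows by merging the atoms in each interval $[j/2,(j+1)/2)$. For the upper bound, $p-p'$ is a convex combination of differences $\delta_s-\delta_t$, and each nonzero difference lifts to an alternating sum of $2N$ atoms.

*Step 4* We construct two close polytopes with incompatible symmetries. Let $\psi$ be an increasing homeomorphism of $\mathbb R$ with $\psi(t+1)=\psi(t)+1$, $\psi(0)=0$ and $\psi(1/n)=1/2$. Put

$$g_1(t)=\psi(\psi^{-1}(t)+1/n),\qquad g_2(t)=g_1(t-\tfrac12)+\tfrac12.$$

Each $g_i$ is increasing, with $g_i(t)>t$ and $g_i^n(t)=t+1$. It induces a bijection of $\mathbb T$ of order $n$, and the arcs $g_i^{-j}I_i$, $0\le j<n$, partition $\mathbb T$. Letting maps act on measures by push-forward, we have

$$g_i^jJ_0p=J_a\,g_i^jp,\qquad a=g_i^j(0)\in[0,1),\quad 0\le j<n. \tag{5}$$

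Let $S_0=\{0\}\subset\mathbb T$. Let $S_k$ be the union of the orbits of the points of $S_{k-1}$, under $g_1$ for odd $k$ and under $g_2$ for even $k$. These sets are finite and increasing. Write $\Pi(S)$ for the probability measures on $S$, and define the Minkowski averages

$$P_1=\frac1n\sum_{k=1}^n\Pi(S_{2k-1}),\qquad P_2=\frac1n\sum_{k=1}^n\Pi(S_{2k}).$$

Then $g_iP_i=P_i$ and $P_1\subseteq P_2$. If $p_k\in\Pi(S_{2k})$ for all $k$, then $(\delta_0+p_1+\dots+p_{n-1})/n$ lies in $P_1$ and differs from $(p_1+\dots+p_n)/n$ by $(\delta_0-p_n)/n$. So (4) gives

$$H(J_aP_1,J_bP_2)\le\varphi/n+4\le2\varphi/n\quad\text{for all }a,b\in[0,1). \tag{6}$$

*Step 5* We apply Ramsey's theorem. Let $Z_1$ and $Z_2$ be the lifts of $S_{2n-1}$ and $S_{2n}$ to $[0,N)$, and let $Z$ be the lift of $S_{2n}$ to $[0,N+1)$. Then $g_i^jZ_i\subseteq Z$ for $0\le j<n$.

Choose $R$ so large that, given an $n$-colouring of the $|Z_i|$-subsets of $\{1,\dots,R\}$ for each $i=1,2$, some set of size $|Z|$ is homogeneous for both. Choose a linear map $T$ from the measures on $\{1,\dots,R\}$ to $X$ with

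$$(1-1/n)\|m\|\le\varphi\|Tm\|\le\|m\|.$$

Let $\mathcal K_n$ be the finite family of polytopes $T\iota J_0P_i$, where $i=1,2$ and $\iota:Z_i\to\{1,\dots,R\}$ is strictly increasing. By (4), they have diameter at most 1.

Suppose a point is selected from each member of $\mathcal K_n$. The point in $T\iota J_0P_i$ equals $T\iota J_0p$ for a unique $p\in P_i$. Since $\sum_{j<n}(g_i^jp)(I_i)=1$, there is $j$ with $(g_i^jp)(I_i)\le1/n$. In the $i$th colouring, give the range of $\iota$ such a colour $j$.

Let $\iota_0$ map $Z$ increasingly onto a homogeneous set, with colours $j_1,j_2$. Consider $\iota=\iota_0g_i^{j_i}$ and $a_i=g_i^{j_i}(0)$. By (5), the corresponding polytope is $T\iota_0J_{a_i}P_i$, and its selected point is $T\iota_0J_{a_i}p_i$ with $p_i(I_i)\le1/n$.

By (6), these two polytopes are at Hausdorff distance at most $2/n$. Since $p_2(I_1)-p_1(I_1)\ge1-2/n$, (4) shows that their selected points are at distance at least

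$$(1-1/n)(1-2/n-4/\varphi)\ge1-4/n.$$

Finally, take $\Lambda=\bigcup_n\mathcal K_n$ with the metric $H$, and $K(x,\lambda)=\lambda$. □

**Remark 2.1** Repeating a pattern to make boundary terms negligible goes back to Brunel and Sucheston (1975). Ramsey's theorem is used on interlaced sets in a similar spirit by Kalton (2007). The polytopes in (ii) need not lie in one bounded set. Thus (ii) excludes estimates uniform on $\Lambda$, but not local estimates whose constants depend on the reference point. The obstruction in the next theorem is local.

**Theorem 2.2** *Let $X$ be an infinite-dimensional Hilbert space and $0<l<1$.*

(i) *Every constraint map satisfying* (A$_l$)*, with values in the unit ball, has a feasible map with $\|x(\lambda)-x(\mu)\|\le kd^\theta(\lambda,\mu)$. Here $k$ depends only on $l$, and*

$$\theta=\frac1{2+\gamma}\ge\frac12-7l^2,\qquad\gamma=\frac{\log\big((1+3l^2)/(1-l^2)\big)}{\log\big(4/(3+l^2)\big)}.$$

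(ii) *There are a compact metric space $\Lambda$, a point $\lambda_0\in\Lambda$ and a constraint map satisfying* (A$_l$)*, with compact values in the unit ball, such that no feasible map on a neighbourhood of $\lambda_0$ is Hölder continuous with an exponent greater than $\frac12-cl^2$. One can take $c=1/180000$.*

*Proof* *Step 1* We prove (i). Put $\rho=(3+l^2)/4$ and $M=(1+3l^2)/(1-l^2)$. For a map $x$, write $K_\lambda=K(x(\lambda),\lambda)$ and $\Delta x=x(\lambda)-x(\mu)$. Suppose that, for all $\lambda,\mu$,

$$d(x(\lambda),K_\lambda)\le r,\qquad\|\Delta x\|^2\le Ad(\lambda,\mu). \tag{7}$$

Let $\eta=(1-l^2)r/4$ and $L=1+l^2A/(4\eta)$. Since $l\|\Delta x\|\le\eta+l^2\|\Delta x\|^2/(4\eta)$, we have $H(K_\lambda,K_\mu)\le\eta+Ld(\lambda,\mu)$. So the convex functions $h_\lambda=\sup_\mu[d(\cdot,K_\mu)-Ld(\lambda,\mu)]$ satisfy

$$d(\cdot,K_\lambda)\le h_\lambda\le d(\cdot,K_\lambda)+\eta,\qquad|h_\lambda-h_\mu|\le Ld(\lambda,\mu).$$

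Let $x'(\lambda)$ minimize $\|y-x(\lambda)\|^2/(2r)+h_\lambda(y)$, and put $s=\|x'(\lambda)-x(\lambda)\|$. Comparison with the projection of $x(\lambda)$ on $K_\lambda$ gives

$$s^2/(2r)+d(x'(\lambda),K_\lambda)\le r/2+\eta.$$

Hence $s\le2r$ and

$$d(x'(\lambda),K(x'(\lambda),\lambda))\le\frac r2+\eta+ls-\frac{s^2}{2r}\le\frac r2+\eta+\frac{l^2r}2=\rho r.$$

Adding the optimality inequalities at $\lambda$ and $\mu$ gives $\|\Delta x'\|^2\le\langle\Delta x,\Delta x'\rangle+2rLd(\lambda,\mu)$. Therefore

$$\|\Delta x'\|^2\le\|\Delta x\|^2+4rLd(\lambda,\mu)\le(MA+4r)d(\lambda,\mu).$$

So $x'$ satisfies (7) with $\rho r$ and $MA+4r$ in place of $r$ and $A$. Starting from $x=0$, $r=1$, $A=0$, we obtain a feasible limit with

$$\|\Delta x\|\le k'\big(\rho^n+(M^nd(\lambda,\mu))^{1/2}\big)\quad\text{for all }n\ge0.$$

For $d(\lambda,\mu)\le1$, choose $n$ with $(\rho^2/M)^n$ comparable to $d(\lambda,\mu)$. For larger distances use $\|\Delta x\|\le2$. This gives the exponent $1/(2+\gamma)$. Finally, $\frac12-\theta\le\gamma/4\le7l^2$ for $l\le\frac12$, and the stated bound is trivial for $l>\frac12$.

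*Step 2* For (ii) we need convex sets that move much less than their points under changes of sign. For a nonnegative weight $w$ on a finite set $I$, write $|w|=\sum w_i$ and

$$C[w]=\Big\{(t_i\sqrt{w_i})_{i\in I}:\ |t_i|\le1,\ \sum w_it_i\ge|w|/2\Big\}.$$

Squares, minima and inequalities of vectors are understood coordinatewise. By the Cauchy–Schwarz inequality,

$$v\in C[w]\ \Longrightarrow\ v^2\le w\ \text{ and }\ \|v\|^2\ge|w|/4. \tag{8}$$

If $\tau$ changes the signs of some coordinates, let $w(\tau)$ be their total weight. Applying (1) at $t=(1,\dots,1)$ gives, for $w\ne0$,

$$H(\tau C[w],C[w])\le8w(\tau)/\sqrt{|w|}. \tag{9}$$

The same argument, together with (8) at $w=0$, shows that $C[w]$ is continuous in $w$.

*Step 3* We combine these sets over many scales. Put $\varepsilon=(l/150)^2$ and $b=12\sqrt\varepsilon$. Fix $m\ge2$, and let $n$ be a large multiple of $2^m$, to be specified in Step 6.

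Let $V_k$ be the Euclidean space whose coordinates are indexed by the words of length $2^k$ in the letters $1,\dots,n$. Put $V'=V_1\oplus\dots\oplus V_m$ and $V=V_0\oplus V'$, and let $B$ be the closed ball of radius 2 about $0$ in $V$. An element $\tau\in G=\{-1,1\}^n$ multiplies the coordinate of the word $i_1i_2\cdots$ by $\tau_{i_1}\tau_{i_2}\cdots$.

Let $u=(1/n,\dots,1/n)\in V_0$. For $z=(z_0,\dots,z_m)\in B$ define the weights

$$W_0=\min(z_0^2,u),\qquad W_k'=\frac{W_{k-1}\otimes W_{k-1}}{2|W_{k-1}|},\qquad W_k=W_k'+\min(z_k^2,\varepsilon W_k'),$$

with $W_k'=0$ if $W_{k-1}=0$. They are continuous in $z$, and

$$|W_1'|\le\tfrac12,\qquad|W_{k+1}'|\le\tfrac34|W_k'|. \tag{10}$$

A word changes sign only if one of its halves does, so $W_k'(\tau)\le W_{k-1}(\tau)$. By induction,

$$W_k(\tau)\le\sum_{j\le k}z_j^2(\tau)\le\tfrac14\|z-\tau z\|^2. \tag{11}$$

Let $C(z)=\prod_{k=1}^mC[\varepsilon W_k']\subset V'$. Its points have norm at most $\sqrt{2\varepsilon}$. Put $s=\frac14\|z-\tau z\|^2$. Then (9)–(11) give

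$$H(\tau C(z),C(z))^2\le64\varepsilon\sum_{k:\,W_k'\ne0}\min\Big(|W_k'|,\frac{s^2}{|W_k'|}\Big)\le512\,\varepsilon s\le b^2\|z-\tau z\|^2. \tag{12}$$

Here the terms with $|W_k'|\le s$ sum to at most $4s$ by (10), and so do the remaining terms. The bound (12) does not depend on $m$.

*Step 4* We extend $\tau z\mapsto\tau C(z)$ to a contraction on $B$. This is an equivariant version of the Lipschitz extension of convex-valued maps (cf. Lindenstrauss 1964). For $v,z\in B$ and $y\in V'$ put

$$f_{v,z}(y)=\max_{\tau\in G}\big[d(y,\tau C(z))-3b\|v-\tau z\|\big],\qquad R(v,z)=\{f_{v,z}\le0\}.$$

Then $R(\tau v,z)=\tau R(v,z)$ and $R(z,z)\subseteq C(z)$. The points of $R(v,z)$ have norm at most $\sqrt{2\varepsilon}+12b<1$.

Let $\sigma\in G$ minimize $\|v-\sigma z\|$, with minimum $\delta$. By (12), $H(\sigma C(z),\tau C(z))\le2b\|v-\tau z\|$ for every $\tau$. So $f_{v,z}\le-b\delta$ on $\sigma C(z)$, and $R(v,z)$ is nonempty. If $f_{v,z}(y)\le\eta$ with $\eta>0$, then $d(y,\sigma C(z))\le3b\delta+\eta$, and (1) gives $d(y,R(v,z))\le3\eta$. Consequently,

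$$H(R(v,z),R(v',z'))\le9b\|v-v'\|+9b\|z-z'\|+3H(C(z),C(z')). \tag{13}$$

Note that $9b\le l$.

*Step 5* We add parameters that force a continuous feasible map to meet the orbit of $z$. Take $\Omega=(S^N)^n$ as in Lemma 1.3. For $\omega\in\Omega$, let $U_\omega$ send the basis vector $e_i$ of a word $i=i_1\cdots i_{2^k}$ to

$$e_i\otimes\omega_{i_1}\otimes\cdots\otimes\omega_{i_{2^k}}.$$

We regard $\bigoplus_kV_k\otimes(\mathbb R^{N+1})^{\otimes2^k}$ as a subspace of $X$. Then $U_\omega:V\to X$ is a linear isometry, continuous in $\omega$, and $U_{\tau\omega}=U_\omega\tau$. With $\pi$ the projection of $X$ on its ball of radius 2, define

$$K_{\omega,z}(x)=U_\omega\big(C[u]\times R(U_\omega^*\pi x,z)\big).$$

These sets are compact and convex, and their points have norm at most $\sqrt2$. By (13), they are $l$-Lipschitz in $x$ and continuous in $(\omega,z)$ uniformly in $x$. If $\tau$ has $n2^{-m}$ negative entries, the equivariance of $R$ and (9) give

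$$\sup_xH(K_{\tau\omega,z}(x),K_{\omega,z}(x))\le8\cdot2^{-m}. \tag{14}$$

Let $x(\omega,z)$ be a continuous choice of fixed points of $K_{\omega,z}$. Then $x(\omega,z)=U_\omega v(\omega,z)$, where $v$ is continuous and $v\in C[u]\times R(v,z)\subset\operatorname{int}B$. Lemma 1.3 gives $(\omega,z)$ with $v(\tau\omega,z)=z$ for all $\tau$. In particular, $z\in C[u]\times C(z)$.

For this $z$, (8) shows that $W_0=z_0^2$ and $W_k=W_k'+z_k^2$. Using (8) again and (11), we obtain

$$|W_m|\ge\frac14\Big(\frac{1+\varepsilon/4}2\Big)^m,\qquad\|x(\tau\omega,z)-x(\omega,z)\|^2=\|\tau z-z\|^2\ge4W_m(\tau). \tag{15}$$

*Step 6* We choose $\tau$ and conclude. The probability weights $p_k=W_k/|W_k|$ satisfy $p_0\le4/n$ and $p_k\le2p_{k-1}\otimes p_{k-1}$. Hence $p_m\le\frac12(8/n)^{2^m}$, and the words with a repeated letter have $p_m$-mass at most $4^m8^{2^m}/n$.

A uniformly random set of $n2^{-m}$ letters contains exactly one of $2^m$ given distinct letters with probability tending to $(1-2^{-m})^{2^m-1}>1/3$ as $n\to\infty$. Fix $n$, depending only on $m$, so that this probability is at least $1/3$ and the mass above is at most $1/2$. By averaging, some $\tau$ with $n2^{-m}$ negative entries has $W_m(\tau)\ge|W_m|/6$. By (15),

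$$\|x(\tau\omega,z)-x(\omega,z)\|^2\ge\frac16\Big(\frac{1+\varepsilon/4}2\Big)^m. \tag{16}$$

Let $\Lambda_m$ be the set of multifunctions $x\mapsto m^{-1}K_{\omega,z}(mx)$, and let $\lambda_0$ be the constant multifunction $\{0\}$. Give $\Lambda=\{\lambda_0\}\cup\bigcup_{m\ge2}\Lambda_m$ the metric $\sup_xH(\lambda(x),\mu(x))$. Each $\Lambda_m$ is compact and lies within $\sqrt2/m$ of $\lambda_0$, so $\Lambda$ is compact. The map $K(x,\lambda)=\lambda(x)$ satisfies (A$_l$).

Suppose a feasible map is $\theta$-Hölder near $\lambda_0$, with constant $k$. For all large $m$, (14) and (16) give

$$\frac1{6m^2}\Big(\frac{1+\varepsilon/4}2\Big)^m\le k^2(8\cdot2^{-m})^{2\theta}.$$

Letting $m\to\infty$ gives $2\theta\le1-\log_2(1+\varepsilon/4)\le1-\varepsilon/4$, which proves (ii). □

**Remark 2.2** For $l=0$, the point of least norm is a feasible map with exponent $1/2$. Theorem 2.2(ii) shows that this exponent, which Corollary 3.1 of Anh and Khanh (2008) gives for $\beta=2$ and $\alpha_2=1$, cannot be retained for general Lipschitz state dependence. This holds however small $l>0$ is, whatever the operator, and however one chooses among multiple solutions. We have determined the order of the loss, but not the exact optimal exponent.

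## 3 Applications

### 3.1 Monotone quasiequilibrium problems

Let $A$ be a convex set containing all values of $K$. Assume that, on $A\times A\times\Lambda$,

(B1) $F(x,y,\lambda)+F(y,x,\lambda)\le0$, and $F(x,\cdot,\lambda)$ is convex;

(B2) $|F(x,y,\lambda)-F(x',y',\mu)|\le L(\|x-x'\|+\|y-y'\|+d(\lambda,\mu))$.

Call $\bar x\in K(\bar x,\lambda)$ a *Minty $\varepsilon$-solution* if $F(y,\bar x,\lambda)\le\varepsilon$ for all $y\in K(\bar x,\lambda)$. For quasioptimization, where $F(x,y,\lambda)=f(y,\lambda)-f(x,\l)$ with $\l$ the same parameter $\lambda$, this means that $\bar x$ is an $\varepsilon$-minimizer on $K(\bar x,\lambda)$. The next result needs neither strong monotonicity nor norm compactness.

**Corollary 3.1** *Let $X$ be superreflexive. Assume* (A$_l$), (B1), (B2)*, and that the values of $K$ have diameter at most $D$. If $\varepsilon>2lLD/(1-l)$, then Minty $\varepsilon$-solutions exist and can be chosen to satisfy* (3)*, with $k$ and $\theta$ depending only on $X$, $l$ and $LD/\varepsilon$. In every nonsuperreflexive space this statement fails, already for $l=0$ and $F=0$.*

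*Proof* Put $g(y)=\sup_{u\in K(z,\lambda)}F(u,y,\lambda)$ and $S(z,\lambda)=\{y\in K(z,\lambda):g(y)\le\varepsilon\}$. For finitely many $u_i\in K(z,\lambda)$ and probability weights $t_i$, (B1) gives

$$\sum_it_iF\Big(u_i,\sum_jt_ju_j,\lambda\Big)\le0.$$

The minimax theorem and weak compactness therefore give $y_0\in K(z,\lambda)$ with $g(y_0)\le0$.

Let $y'\in S(z',\mu)$ and $\delta=H(K(z,\lambda),K(z',\mu))$. A point $y\in K(z,\lambda)$ within $\delta$ of $y'$ has $g(y)\le\varepsilon+L(2\delta+d(\lambda,\mu))$. By (1),

$$H(S(z,\lambda),S(z',\mu))\le l\Big(1+\frac{2LD}\varepsilon\Big)\|z-z'\|+\Big(1+\frac{3LD}\varepsilon\Big)d(\lambda,\mu).$$

The first coefficient is less than 1. Rescale $d$ and apply Theorem 2.1(i) to $S$. The last assertion is Theorem 2.1(ii). □

The obstruction also applies to solution sets.

**Corollary 3.2** *Suppose $X$ is not superreflexive, and let $K$ be as in Theorem 2.1(ii). If the sets $S(\lambda)\subseteq K(\lambda)$ are nonempty and uniformly continuous in the Hausdorff distance, then $\sup_\lambda\operatorname{diam}S(\lambda)=1$.*

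*Proof* Choose $x(\lambda)\in S(\lambda)$ and use

$$\|x(\lambda_n)-x(\mu_n)\|\le\operatorname{diam}S(\lambda_n)+H(S(\lambda_n),S(\mu_n)).\qquad\square$$

This applies, for instance, to the reflexive space $(\bigoplus_n\ell_1^n)_{\ell_2}$.

### 3.2 Uniform normal structure

A space has *uniform normal structure* if there is $c<1$ such that every $A\in\mathcal C(X)$ contains a point within $c\operatorname{diam}A$ of all points of $A$. This is the hypothesis of Skaletskii's selection theorem, so Theorem 2.1 has the following consequence. We know no reference for it, but the direct proof is short and we claim no priority.

**Corollary 3.3** *A Banach space with uniform normal structure is superreflexive.*

*Proof* Suppose $X$ is not superreflexive, and use Step 3 of the proof of Theorem 2.1. Let $S\subset\mathbb T$ have $n$ points. The polytope $J_0\Pi(S)$ has diameter at most $\varphi$.

Given $p\in\Pi(S)$, choose $a\in S$ with $p(\{a\})\le1/n$. Merging the atoms in each interval $(a+j,a+j+1)$ gives $\|J_a(\delta_a-p)\|\ge(1-1/n)\varphi$. By (4), $\|J_0\delta_a-J_0p\|\ge(1-2/n)\varphi$. Embed the polytope almost isometrically in $X$ and let $n\to\infty$. □

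### 3.3 Linear Markov cotype

Let $(Z_k)$ be a stationary reversible Markov chain on a finite set. Let $T$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $t$. For an $X$-valued function $x$ on the states, put $y(i)=\mathbb E[x(Z_T)\mid Z_0=i]$. The space has *linear Markov cotype $q$* if there is $C$ such that always

$$t\,\mathbb E\|y(Z_1)-y(Z_0)\|^q\le C\,\mathbb E\|x(Z_T)-x(Z_0)\|^q.$$

For $q=2$ this is the condition of Ball (1992), who proved it under (2) with $q=2$. It was recently shown that nontrivial Markov type forces superreflexivity (OpenAI 2026). Our selection theorem gives the counterpart for linear Markov cotype.

**Corollary 3.4** *A Banach space with linear Markov cotype $q$ for some $2\le q<\infty$ is superreflexive.*

*Proof* Suppose not, and take the family $\mathcal K_n$ from the proof of Theorem 2.1. Call two members adjacent if their Hausdorff distance is at most $\delta=2/n$. Every symmetric probability measure on adjacent pairs is the law of $(Z_0,Z_1)$ for a stationary reversible chain.

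For any selection $x$, we have $\|x(Z_T)-x(Z_0)\|\le1+\delta T$. By convexity, $d(y(A),A)\le\delta t$ for each state $A$. Replace $y(A)$ by a nearest point $z(A)\in A$. Then

$$\mathbb E\|z(Z_1)-z(Z_0)\|\le2\delta t+\big(Ct^{-1}\,\mathbb E(1+\delta T)^q\big)^{1/q}.$$

Choose first $t$ and then $n>8$ so that the right side is at most $1/2$. This choice does not depend on the measure.

The selections form a compact convex set. The minimax theorem therefore gives a single selection whose values at adjacent members always differ by at most $1/2$. This contradicts the lower bound $1-4/n$ in Step 5 of the proof of Theorem 2.1. □
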